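# A SHORT PROOF OF THE GAUSSIAN APPROXIMATION FOR NONPARAMETRIC FRONTIER ESTIMATORS

Claude

*Autonomous unpublished manuscript*

Horváth, Horváth, and Zhou (2008, *Econometric Theory* 24, 1607–1627) gave a Gaussian approximation for the conditional quantile frontier estimator, uniform in the input and in quantile levels bounded away from 0 and 1. We derive it from the multivariate Donsker theorem and one elementary inequality. We keep their assumptions, namely continuous conditional densities and positive lower bounds on these densities and on the conditioning probabilities. We also assume that the quantile densities are equicontinuous, which their proof uses without stating it. An example shows that the approximation can fail without this condition. We prove that, under their assumptions, the condition is necessary, so the short proof covers every case in which their statement is true.

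## 1. INTRODUCTION

In the analysis of production, a vector of inputs $\mathbf X\in R^p$ yields an output $Y\in R$, and the frontier at $\mathbf x$ is the largest output attainable with $\mathbf X\le\mathbf x$. (Inequalities and minima $\wedge$ of vectors are taken coordinatewise.) Estimates of a maximum are sensitive to outliers, so Aragon, Daouia, and Thomas-Agnan (2005) proposed to estimate conditional quantiles instead. Put

$$F(y,\mathbf x)=P(Y\le y,\mathbf X\le \mathbf x),\qquad F^*(\mathbf x)=P(\mathbf X\le\mathbf x),\qquad F_{\mathbf x}(y)=\frac{F(y,\mathbf x)}{F^*(\mathbf x)},$$

and let $Q_{\mathbf x}(t)=\inf\{y:F_{\mathbf x}(y)\ge t\}$, $0<t<1$. Let $F_n$ and $F_n^*$ be the empirical versions of $F$ and $F^*$ based on $n$ independent copies $(Y_i,\mathbf X_i)$ of $(Y,\mathbf X)$. The estimator and its normalized error are

$$Q_{n,\mathbf x}(t)=\inf\{y:F_n(y,\mathbf x)/F_n^*(\mathbf x)\ge t\},\qquad R_{n,\mathbf x}(t)=n^{1/2}(Q_{n,\mathbf x}(t)-Q_{\mathbf x}(t)).$$

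We set $Q_{n,\mathbf x}(t)=0$ if $F_n^*(\mathbf x)=0$.

Asymptotic normality at a fixed $(\mathbf x,t)$ is due to Aragon et al. (2005), and functional limit theorems were obtained by Daouia (2005) and Daouia, Florens, and Simar (2008). Horváth, Horváth, and Zhou (2008) let both $t$ and $\mathbf x\in C\subseteq R^p$ vary. Their assumptions are

$$c=\inf_{\mathbf x\in C}F^*(\mathbf x)>0,\tag{1.1}$$

$$f_{\mathbf x}(y)=\partial F_{\mathbf x}(y)/\partial y\quad\text{exists and is continuous in }y\text{ for each }\mathbf x\in C,\tag{1.2}$$

$$\inf_{\mathbf x\in C}\ \inf_{\epsilon\le t\le1-\epsilon}f_{\mathbf x}(Q_{\mathbf x}(t))>0\quad\text{for each }0<\epsilon<\tfrac12.\tag{1.3}$$

Let $q_{\mathbf x}(t)=1/f_{\mathbf x}(Q_{\mathbf x}(t))$ be the quantile density. The last step in the proof of their main result, Theorem 1.2, also uses

$$\lim_{h\downarrow0}\ \sup_{\mathbf x\in C}\ \sup_{\substack{\epsilon\le s,t\le1-\epsilon\\|s-t|\le h}}|q_{\mathbf x}(s)-q_{\mathbf x}(t)|=0\quad\text{for each }0<\epsilon<\tfrac12.\tag{1.4}$$

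This follows from (1.1)–(1.3) if the continuity in (1.2) is understood to be uniform in $\mathbf x$ (Remark 2.1). If (1.2) is read literally, their theorem is false (Example 3.2). Assuming (1.4) loses nothing, because the conclusion of the theorem implies it (Theorem 2.1).

We prove their two limit theorems, keeping their numbering.

**THEOREM 1.1.** *Under (1.1)–(1.3), for each $0<\epsilon<\frac12$,*

$$\sup_{\mathbf x\in C}\sup_{\epsilon\le t\le1-\epsilon}|R_{n,\mathbf x}(t)|=O((\log\log n)^{1/2})\quad a.s.$$

To describe the limit, let

$$\begin{aligned}\kappa(\mathbf x,t;\mathbf z,s)=\frac{F^*(\mathbf x\wedge\mathbf z)}{F^*(\mathbf x)F^*(\mathbf z)}\big\{&F_{\mathbf x\wedge\mathbf z}(Q_{\mathbf x}(t)\wedge Q_{\mathbf z}(s))-sF_{\mathbf x\wedge\mathbf z}(Q_{\mathbf x}(t))\\&-tF_{\mathbf x\wedge\mathbf z}(Q_{\mathbf z}(s))+ts\big\},\end{aligned}$$

with $\kappa=0$ when $F^*(\mathbf x\wedge\mathbf z)=0$. In particular, $\kappa(\mathbf x,t;\mathbf x,t)=t(1-t)/F^*(\mathbf x)$.

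**THEOREM 1.2.** *Under (1.1)–(1.4), on a suitable probability space there are centered Gaussian processes $K_{n,\mathbf x}(t)$ with*

$$\mathrm EK_{n,\mathbf x}(t)K_{n,\mathbf z}(s)=q_{\mathbf x}(t)q_{\mathbf z}(s)\kappa(\mathbf x,t;\mathbf z,s)\tag{1.5}$$

*such that, for each $0<\epsilon<\frac12$,*

$$\sup_{\mathbf x\in C}\sup_{\epsilon\le t\le1-\epsilon}|R_{n,\mathbf x}(t)-K_{n,\mathbf x}(t)|=o_P(1).\tag{1.6}$$

The usual route to such a result is to prove a limit theorem for the estimated distribution function and then to invert it. Horváth et al. (2008) bound and linearize the ratio $F_n/F_n^*$, and they study the resulting Gaussian process through a copula representation. They then apply two inversion lemmas of Csörgő and Horváth (1993) together with a bound on ties. For other indexed families of quantiles, Kuelbs and Zinn (2011) extend the inversion lemma of Vervaat (1972), assuming equicontinuous densities. Another option is the functional delta method; see van der Vaart and Wellner (1996, Lemma 3.9.23) and, for smooth families with a compact index set, Chernozhukov, Fernández-Val, and Galichon (2010). Applied to our estimator, these inversion results would also require a limit theorem for the ratio.

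We do not analyze the ratio at all. The estimator is the point at which $F_n(y,\mathbf x)-tF_n^*(\mathbf x)$ changes sign. This function is linear in the empirical distribution, and any continuous function close to it must nearly vanish at that point. This gives one inequality, Lemma 4.1, in which a comparison function can be chosen freely. The zero function gives the rate, and the Gaussian limit of the empirical process gives the approximation. The inequality replaces the linearization, both inversion lemmas, and the bound on ties, and no auxiliary Gaussian process has to be studied.

The underlying ideas are classical. Locating an estimator by the sign of a monotone estimating function is the method of Huber (1964), and bracketing a level between the values of a distribution function on either side of its quantile underlies the lemma of van der Vaart and Wellner. The closest argument we know is Lemma 3.1 of Ahidar-Coutrix (2026), on quantiles of projections, where there is no random denominator. It also needs no bound on ties. It proceeds through an interpolation identity and the oscillation modulus of the empirical process, and it leads to remainder rates, which we do not consider.

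Section 2 explains the role of (1.4), and Section 3 contains two examples. Section 4 gives the complete proof of Theorems 1.1 and 1.2 and can be read now. The results of Section 2 are proved in Section 5.

## 2. THE EQUICONTINUITY CONDITION

Condition (1.4) cannot be weakened.

**THEOREM 2.1.** *Assume (1.1)–(1.3). If there are centered Gaussian processes satisfying (1.5) and, for each $0<\epsilon<\frac12$, (1.6), then (1.4) holds.*

Without (1.4) there is still an approximation, provided that the Gaussian term stays inside the quantile function.

**THEOREM 2.2.** *Under (1.1)–(1.3), on a suitable probability space there are centered Gaussian processes $L_{n,\mathbf x}(t)$ with covariance $\kappa$ such that, for each $0<\epsilon<\frac12$,*

$$\sup_{\mathbf x\in C}\sup_{\epsilon\le t\le1-\epsilon}n^{1/2}\big|Q_{n,\mathbf x}(t)-Q_{\mathbf x}(t+n^{-1/2}L_{n,\mathbf x}(t))\big|=o_P(1).$$

*With probability tending to one, all the arguments of $Q_{\mathbf x}$ in this expression lie in $(0,1)$.*

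**Remark 2.1.** Suppose that (1.1)–(1.3) hold and that the functions $f_{\mathbf x}$, $\mathbf x\in C$, are equicontinuous on every compact interval. This is so if $C$ is finite, or if $C$ is compact and $f_{\mathbf x}(y)$ is jointly continuous. Then (1.4) holds.

To see this, let $s,t\in[\epsilon,1-\epsilon]$. Both $P(Y\le Q_{\mathbf x}(t))$ and $P(Y>Q_{\mathbf x}(t))$ are at least $c\epsilon$, so the quantiles stay in one compact interval. If $m$ is the infimum in (1.3), then $Q_{\mathbf x}'=q_{\mathbf x}\le1/m$ on $[\epsilon,1-\epsilon]$. Hence

$$|Q_{\mathbf x}(s)-Q_{\mathbf x}(t)|\le\frac{|s-t|}{m},\qquad |q_{\mathbf x}(s)-q_{\mathbf x}(t)|\le\frac{|f_{\mathbf x}(Q_{\mathbf x}(s))-f_{\mathbf x}(Q_{\mathbf x}(t))|}{m^2},$$

which gives (1.4).

## 3. EXAMPLES

In both examples $p=1$, and $\psi$ is the density equal to $6y(1-y)$ on $[0,1]$ and to zero elsewhere.

**Example 3.1.** Aragon et al. (2005) and Horváth et al. (2008) use the Cobb–Douglas model $Y=X^{1/2}e^{-U}$. Here $X$ is uniform on $(0,1)$, and $U$ is an independent exponential variable with mean $\frac13$. Given $X\le x$, where $0<x\le1$, the variable $x^{-1/2}Y$ has density $\psi$. Thus $q_x=x^{1/2}q_1$, and (1.1)–(1.4) hold on $C=[a,1]$ for every $0<a<1$.

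**Example 3.2.** Here (1.1)–(1.3) hold, the observations are bounded, and $C=[0,1]$ is compact, but the conclusion of Theorem 1.2 fails. Let $Y$ have density $\psi$, and let $X\in[0,1]$ satisfy $P(X\le x\mid Y=y)=w_x(y)$, where

$$w_x(y)=1-\frac12\exp\left(-\frac{(y-1/2)^2}{1-x}\right)\quad(0\le x<1),\qquad w_1(y)=1.$$

Since $\frac12\le w_x\le1$, we have $F^*(x)\ge\frac12$. Each density $f_x=\psi w_x/F^*(x)$ is continuous and satisfies $\psi/2\le f_x\le3$. The upper bound places $Q_x(t)$ in $[\epsilon/3,1-\epsilon/3]$ for $\epsilon\le t\le1-\epsilon$, and the lower bound then gives (1.3).

By symmetry, $Q_x(\frac12)=\frac12$ for all $x\in C$. Also, $f_1(\frac12)=\frac32$, while $f_x(\frac12)=3/(4F^*(x))$ for $x<1$. So (1.5) requires

$$\operatorname{var}K_{n,1}(\tfrac12)=\tfrac19,\qquad \operatorname{var}K_{n,x}(\tfrac12)=\tfrac49F^*(x)\quad(x<1).$$

By dominated convergence, $F^*(x)\to1$ as $x\uparrow1$. Choose $x_n<1$ with $F^*(x_n)\ge1-n^{-2}$. With probability at least $1-1/n$, all $n$ inputs are at most $x_n$, and then $R_{n,x_n}(\frac12)=R_{n,1}(\frac12)$. But (1.6) would give these two sequences the different limit laws $N(0,\frac49)$ and $N(0,\frac19)$, a contradiction.

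The confidence bands of Horváth et al. (2008) are not derived from their Theorem 1.2, so this example does not affect them.

## 4. PROOF OF THEOREMS 1.1 AND 1.2

We allow $y=\infty$, so that $F(\infty,\mathbf x)=F^*(\mathbf x)$. Let $\alpha_n=n^{1/2}(F_n-F)$ be the ordinary multivariate empirical process, and let $\|\cdot\|$ be the supremum norm on $(-\infty,\infty]\times R^p$. Outer probability is understood where measurability is in doubt.

We quote two classical results, valid for every $F$. The first is the law of the iterated logarithm (Kiefer, 1961; Wichura, 1973), which is needed only for Theorem 1.1:

$$\|\alpha_n\|=O((\log\log n)^{1/2})\quad\text{a.s.}\tag{4.1}$$

The second is the multivariate Donsker theorem in its coupling form (Dudley, 1978; Philipp and Pinzur, 1980; Dudley and Philipp, 1983). On a suitable probability space there are identically distributed centered Gaussian processes $\Gamma_n$, with the covariance of $\alpha_n$, such that

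$$\|\alpha_n-\Gamma_n\|=o_P(1).\tag{4.2}$$

Their paths are bounded and uniformly continuous in the pseudometric

$$\rho((y,\mathbf x),(y',\mathbf x'))=\mathrm E\,|I\{Y\le y,\mathbf X\le\mathbf x\}-I\{Y\le y',\mathbf X\le\mathbf x'\}|.$$

In particular, $\|\Gamma_n\|$ and $\|\alpha_n\|$ are $O_P(1)$. The original proof also takes (4.1), (4.2), and Gaussian path continuity as known.

For $\mathbf x\in C$ and $0<t<1$ we abbreviate

$$\hat y=Q_{n,\mathbf x}(t),\qquad u=u_{n,\mathbf x}(t)=F_{\mathbf x}(\hat y).$$

**LEMMA 4.1.** *Assume (1.1) and (1.2), and let $F_n^*(\mathbf x)>0$. If $g$ is bounded and $g(\cdot,\mathbf x)$ is continuous on $R$, then*

$$\big|n^{1/2}F^*(\mathbf x)(u-t)+g(\hat y,\mathbf x)-tg(\infty,\mathbf x)\big|\le2\|\alpha_n-g\|.$$

**Proof.** By the definition of $\hat y$, the function

$$n^{1/2}(F_n(y,\mathbf x)-tF_n^*(\mathbf x))=n^{1/2}F^*(\mathbf x)(F_{\mathbf x}(y)-t)+\alpha_n(y,\mathbf x)-t\alpha_n(\infty,\mathbf x)$$

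is negative for $y<\hat y$ and nonnegative at $\hat y$. Replacing $\alpha_n$ by $g$ on the right changes it by at most $\delta=2\|\alpha_n-g\|$ and gives a continuous function $H(y)$. Thus $H(\hat y)\ge-\delta$, and $H(y)\le\delta$ for $y<\hat y$. Letting $y\uparrow\hat y$ gives $|H(\hat y)|\le\delta$. ■

**Proof of Theorem 1.1.** By (1.2), (1.3), and the inverse function theorem, $Q_{\mathbf x}(s)$ is the only solution of $F_{\mathbf x}(y)=s$ for $0<s<1$, and $Q_{\mathbf x}'=q_{\mathbf x}$. Fix $\epsilon$. By (1.3) there is a constant $M$ such that $q_{\mathbf x}\le M$ on $J=[\epsilon/2,1-\epsilon/2]$ for all $\mathbf x\in C$.

Let $(\mathbf x,t)$ range over $T=C\times[\epsilon,1-\epsilon]$. On the event $\Omega_n=\{\|\alpha_n\|\le c\epsilon n^{1/2}/4\}$ we have $F_n^*(\mathbf x)>0$, and Lemma 4.1 with $g=0$ gives

$$n^{1/2}|u-t|\le2\|\alpha_n\|/c.\tag{4.3}$$

On this event, therefore, $u\in J$ and $\hat y=Q_{\mathbf x}(u)$. By the mean value theorem,

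$$R_{n,\mathbf x}(t)=q_{\mathbf x}(\xi)\,n^{1/2}(u-t)\quad\text{for some }\xi\text{ between }t\text{ and }u.\tag{4.4}$$

Hence $\sup_T|R_{n,\mathbf x}(t)|\le2M\|\alpha_n\|/c$ on $\Omega_n$. By (4.1), almost surely $\Omega_n$ occurs for all large $n$ and this bound has the required order. ■

**Proof of Theorem 1.2.** Define

$$L_{n,\mathbf x}(t)=\frac{t\Gamma_n(\infty,\mathbf x)-\Gamma_n(Q_{\mathbf x}(t),\mathbf x)}{F^*(\mathbf x)},\qquad K_{n,\mathbf x}(t)=q_{\mathbf x}(t)L_{n,\mathbf x}(t).\tag{4.5}$$

The centered Gaussian process $L_n$ has the covariance of the centered variables

$$I\{\mathbf X\le\mathbf x\}\,(t-I\{Y\le Q_{\mathbf x}(t)\})/F^*(\mathbf x).$$

The expected product of two such variables is $\kappa$, so (1.5) holds. Also, $\sup_T|L_{n,\mathbf x}(t)|\le2\|\Gamma_n\|/c=O_P(1)$.

Because $\|\alpha_n\|=O_P(1)$, we have $P(\Omega_n)\to1$, and (4.3) gives $\sup_T|u-t|=o_P(1)$. Next,

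$$\rho((y,\mathbf x),(y',\mathbf x))=F^*(\mathbf x)|F_{\mathbf x}(y)-F_{\mathbf x}(y')|.$$

So $\Gamma_n(\cdot,\mathbf x)$ is continuous, and the distance from $(\hat y,\mathbf x)$ to $(Q_{\mathbf x}(t),\mathbf x)$ is at most $|u-t|$. The paths of $\Gamma_n$ are uniformly $\rho$-continuous and its law does not depend on $n$. Therefore

$$\sup_T|\Gamma_n(\hat y,\mathbf x)-\Gamma_n(Q_{\mathbf x}(t),\mathbf x)|=o_P(1).$$

Lemma 4.1 with $g=\Gamma_n$, together with (4.2) and (1.1), now yields

$$\sup_T|n^{1/2}(u-t)-L_{n,\mathbf x}(t)|=o_P(1).\tag{4.6}$$

So far only (1.1)–(1.3) have been used. By (4.4), on $\Omega_n$,

$$|R_{n,\mathbf x}(t)-K_{n,\mathbf x}(t)|\le M|n^{1/2}(u-t)-L_{n,\mathbf x}(t)|+|q_{\mathbf x}(\xi)-q_{\mathbf x}(t)|\,|L_{n,\mathbf x}(t)|.$$

Both terms are $o_P(1)$ uniformly on $T$: the first by (4.6), and the second by (1.4) on $J$, since $|\xi-t|\le|u-t|$. ■

## 5. PROOFS OF THEOREMS 2.1 AND 2.2

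We keep the notation of Section 4. Each $Q_{\mathbf x}$ is Lipschitz on $J$ with constant $M$.

**Proof of Theorem 2.1.** For $n^{-1/2}\le\epsilon/2$ and $(\mathbf x,t)\in T$, put

$$D_{n,\mathbf x}(t)=n^{1/2}\big(Q_{\mathbf x}(t+n^{-1/2})-Q_{\mathbf x}(t)\big)\in[0,M].$$

We first show that

$$\delta_n=\sup_T|D_{n,\mathbf x}(t)-q_{\mathbf x}(t)|\to0.\tag{5.1}$$

If not, then along a subsequence there are points $(\mathbf x_n,t_n)\in T$ with

$$D_{n,\mathbf x_n}(t_n)\to d,\qquad q_{\mathbf x_n}(t_n)\to q\ne d,\qquad \left(\frac{t_n(1-t_n)}{F^*(\mathbf x_n)}\right)^{1/2}\to\sigma\in(0,\infty).$$

Since $F_{\mathbf x}$ is nondecreasing and takes each value in $(0,1)$ exactly once,

$$P\big(R_{n,\mathbf x_n}(t_n)\le D_{n,\mathbf x_n}(t_n)\big)=P\big(n^{1/2}(u_{n,\mathbf x_n}(t_n)-t_n)\le1\big).$$

Both sides depend only on the law of the sample, so we may compute their limits on different probability spaces. Let $Z$ be standard normal. By (4.6), the right side tends to $P(\sigma Z\le1)$. By (1.5) and (1.6), $R_{n,\mathbf x_n}(t_n)-D_{n,\mathbf x_n}(t_n)$ converges in distribution to $q\sigma Z-d$, which has no atom at zero because $q\ne d$. Thus

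$$P(q\sigma Z\le d)=P(\sigma Z\le1).$$

The right side lies strictly between 0 and 1. This forces $q>0$ and then $d=q$, a contradiction. So (5.1) holds.

Each $D_{n,\mathbf x}$ is Lipschitz with constant $2Mn^{1/2}$. Hence, for $\mathbf x\in C$ and $s,t\in[\epsilon,1-\epsilon]$ with $|s-t|\le h$,

$$|q_{\mathbf x}(s)-q_{\mathbf x}(t)|\le2\delta_n+2Mn^{1/2}h.$$

Letting $h\downarrow0$ and then $n\to\infty$ proves (1.4). ■

**Proof of Theorem 2.2.** Take $L_n$ from (4.5). With probability tending to one, both $u$ and $t+n^{-1/2}L_{n,\mathbf x}(t)$ belong to $J$ for all $(\mathbf x,t)\in T$. In that case $Q_{n,\mathbf x}(t)=Q_{\mathbf x}(u)$, and the supremum in the theorem is at most $M$ times the one in (4.6). ■
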